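# Bounded Tensor Order Removes All Non-Abelian Symmetry Increase

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of an equivariant neural network can be more symmetric than its input. The least symmetry that a feature space allows is called the symmetry infimum. It has been tabulated in three dimensions, but in general neither its structure nor an efficient way to compute it is known. We address both questions. (i) There is an absolute constant $k_0$ such that, in every dimension and for every compact input symmetry group $H$, tensor features of order $k_0$ create no new non-abelian composition factor. The infimum is the product of $H$ and a solvable group. (ii) This description is exact in kind: every affine step of symmetry increase survives at every order. (iii) For every sufficiently large fixed $k$, the order-$k$ infimum of an arbitrary permutation group is computable in polynomial time. This solves the $k$-closure problem for all but finitely many $k$. The proofs use the classification of finite simple groups, and the constants are not optimized.

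## 1 Introduction

Equivariant Neural Networks (ENNs) store their features in representations of a symmetry group, usually tensors of bounded order. This choice limits what they can express on symmetric inputs. If every low-order tensor fixed by the input symmetry $H$ is also fixed by a larger group, then every output has the larger symmetry, whatever the weights.

Lin et al. (2026) formalized this effect through the **symmetry infimum** and computed it for the closed subgroups of $O(3)$. Their tables show two behaviors. Degeneration to the full rotation group ends once all degrees up to six are present. Axial degeneration, in which a cyclic group becomes a circle, occurs at every degree. Their algorithm enumerates supergroups of $H$, which is infeasible for large groups. Two questions follow. Which degenerations can a fixed order remove, uniformly over all groups and dimensions? Can the infimum be computed efficiently?

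Special cases of the first question have been studied in group theory. For permutation groups, the infimum is the $k$-closure of Wielandt (1969).

- The 6-closure preserves the socle of a primitive group (Praeger & Saxl, 1992).
- The 3-closure preserves solvability (O'Brien et al., 2022).
- The 4-closure preserves the absence of large alternating sections (Ponomarenko et al., 2025).
- Eighth moments distinguish a large classical Lie group from its finite subgroups (Guralnick & Tiep, 2005).

For the second question, polynomial-time algorithms exist for restricted classes, including groups of odd order (Evdokimov & Ponomarenko, 2001) and solvable groups with $k\ge3$ (Ponomarenko & Vasil'ev, 2024).

However, these results restrict the group, the action, or the property preserved. For arbitrary permutation groups, the best running time we know of for any fixed $k\ge2$ is quasipolynomial, through graph isomorphism (Babai, 2016). The broader problem of finding all symmetries of an architecture is graph-isomorphism-hard (Hume et al., 2026).

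Our contributions are as follows:

- In §3.1, we prove that one absolute tensor order determines the entire non-abelian part of every compact linear group.
- In §3.2, we characterize the elementary steps of symmetry increase that remain.
- In §4, we use this structure to compute the infimum of any permutation group in polynomial time.

## 2 Preliminaries

**Tensor features.** Let $\Gamma\le O(d)$ be a compact group and $Y_k=\bigoplus_{j\le k}(\mathbb R^d)^{\otimes j}$. All subgroups are closed. For $H\le\Gamma$, put
$$\operatorname{Inf}_k(H)=\{g\in\Gamma: gy=y\ \text{ for all } y\in Y_k^H\}.$$
Every $H$-fixed point of $Y_k^{\oplus r}$ is fixed by this group. A point listing a basis of $Y_k^H$ has exactly this isotropy group. Thus, with enough channels, $\operatorname{Inf}_k(H)$ represents the symmetry infimum $I_\Gamma(Y_k^{\oplus r},H)$.

**Example 2.1.** For $\Gamma=S_n$ acting on $\mathbb R^n$, the infimum is the $k$-closure $H^{(k)}$, the largest permutation group with the same orbits as $H$ on $k$-tuples. For $H=A_n$ it equals $S_n$ whenever $k\le n-2$. This is the obstruction to universality used by Maron et al. (2019).

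**Layers.** A *simple* group will mean a finite non-abelian simple group or a compact connected simple Lie group with trivial center. The *radical* of a compact Lie group is its largest solvable normal subgroup. If the radical is trivial, the *socle* (the product of the minimal normal subgroups) is a direct product of simple groups and has trivial centralizer.

Set $B_0=1$. Let $R_i/B_{i-1}$ be the radical of $G/B_{i-1}$, and let $B_i/R_i$ be the socle of $G/R_i$. This series reaches $G$. We call the groups $B_i/R_i$ the **layers** of $G$. Their simple factors are the non-abelian composition factors of $G$. A subgroup $H$ **covers** $B_i/R_i$ if $B_i\le HR_i$.

## 3 The Structure of the Infimum

### 3.1 A Dimension-Free Order

**Theorem 3.1.** There is an absolute constant $k_0$ with the following property. Let $H\le G\le O(d)$ fix the same tensors of order at most $k_0$. Then $H$ covers every layer of $G$. Consequently:

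1. $H$ and $G$ have the same non-abelian composition factors, with multiplicity.
2. $G=RH$ for a solvable subgroup $R\le G$.

In particular, this holds for $G=\operatorname{Inf}_k(H)$ whenever $k\ge k_0$.

No irreducibility, connectedness or finiteness is assumed.

**Corollary 3.2.** Let $k\ge k_0$ and $G=\operatorname{Inf}_k(H)$. If $H$ is solvable, so is $G$. In all cases $[G^\circ,G^\circ]\le H$. In particular, a finite symmetry group can degenerate continuously only along a torus.

The difficulty is that a layer may lie above arbitrarily many normal subgroups. Passing to quotients one at a time would multiply the tensor order at each step. The following result reaches every layer in a single step.

**Proposition 3.3.** If $N\trianglelefteq G\le O(d)$ fix the same tensors of order at most $280$, then $G/N$ is solvable.

### 3.2 The Degenerations That Remain

Tori cannot be excluded, since $C_n$ and $SO(2)$ fix the same tensors of order below $n$. A finite symmetry increase can be divided into steps $H<G$ with $H$ maximal. The *type* of such a step is the primitive group that $G$ induces on $G/H$.

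**Proposition 3.4.** For every $k\ge k_0$, the types of steps between finite groups with the same fixed tensors of order at most $k$ are exactly the affine primitive groups. Moreover, Theorem 3.1 requires $k_0\ge12$.

## 4 Computation of the Infimum

### 4.1 A Polynomial-Time Algorithm

**Theorem 4.1.** There is an absolute constant $k_1$ such that the following holds for all $k\ge k_1$. Given generators of $H\le\Gamma\le S_n$, generators of $\operatorname{Inf}_k(H)=\Gamma\cap H^{(k)}$ can be computed deterministically in time $n^{O(k)}$.

The factorization $G=RH$ means that only a solvable group needs to be searched, and Luks's algorithm does this efficiently. The work lies in finding a suitable solvable group before $G$ is known.

> **Algorithm 1: Closure of $H$ on a finite set or projective space**
>
> 1. If some 68 points have trivial stabilizer, return $H$.
> 2. Find an invariant decomposition into smaller spaces (Lemma B.4).
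> 3. Compute their closures recursively and form the resulting wreath product.
> 4. Impose the identifications that $H$ makes between simple factors (Lemma C.2).
> 5. Pull the group back, write it as $RH$, and search $R$ (Lemma C.1).

### 4.2 Guidelines for Managing Symmetry Increase

The order needed against non-abelian degeneration does not grow with the dimension or the size of the group. Any further order is needed only against abelian effects, such as the phase of $C_n$ or the parity of $A_n$. For permutation symmetry, Algorithm 1 either certifies that no increase occurs or returns generators of the increased group.

## 5 Conclusion

At a fixed tensor order, symmetry increase adds only abelian composition factors, and for permutation groups it can be computed in polynomial time. Our constants are large, so the results concern scaling and are not a practical prescription. We leave open whether $k_0=12$ suffices, and whether Theorem 4.1 holds for small $k$, in particular $k=2$.

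## A Backgrounds

Besides textbook results, we use the following.

**(A1) Simple groups.** We use the classification of finite simple groups and the odd order theorem. For simple $T$, the group $\operatorname{Out}T$ is finite and solvable. For finite $T$, its order is polynomial in $\log|T|$.

**(A2) O'Nan–Scott theorem** (Liebeck et al., 1988). A finite primitive group is affine, is almost simple with non-regular socle, preserves a product structure $\Delta^t$ with $t\ge2$, or is of simple diagonal type. In the last case its socle $T^t$ acts on the cosets of the diagonal, and the normalizer of the socle in the symmetric group is $T^t.(\operatorname{Out}T\times S_t)$.

We also use Scott's lemma. A subdirect product of finite simple groups is a direct product of diagonal subgroups, called *strips*, with disjoint supports.

**(A3)** (Praeger & Saxl, 1992). A finite primitive group and its 6-closure have the same socle.

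**(A4)** (Guralnick & Tiep, 2005, Thm. 1.4). Let $d\ge9$, let $\mathcal G$ be $GL_d(\mathbb C)$, $O_d(\mathbb C)$ or $Sp_d(\mathbb C)$, and let $Q\le\mathcal G$ be finite. Then $Q$ has a strictly larger commutant than $\mathcal G$ on $(\mathbb C^d)^{\otimes4}$.

**(A5) Polynomial-time tools.** The following are computable in polynomial time.

- For permutation groups and their quotients: kernels, preimages, radicals, socles, minimal normal subgroups, Sylow subgroups and their normalizers, and faithful permutation representations of composition factors (Kantor, 1985; Kantor & Luks, 1990).
- For a solvable permutation group: the stabilizer of a coloring, and the intersection with any given group (Luks, 1982; Babai & Luks, 1983).
- The normalizer in $S_n$ of a simple subgroup (Luks & Miyazaki, 2011, using Kantor, 1985).
- The decomposition of a matrix algebra over $\mathbb F_q$, in time polynomial in $q$ and the dimension (Rónyai, 1990).

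## B Proofs of the Structure of the Infimum (§3)

### B.1 Dense Subgroups

For a unitary representation $W$ of a compact Lie group $G$, put $W^{[k]}=(\mathbb C\oplus W\oplus W^*)^{\otimes k}$. A subgroup $H$ is **$k$-dense** on $W$ if $H$ and $G$ have the same fixed vectors in $W^{[k]}$. For $W=\mathbb C^d$ this is the hypothesis of §3. For a permutation representation it means equal orbits on $k$-tuples. Density passes to any pair of intermediate groups.

Write $U\prec_jW$ if every irreducible constituent of $U$ occurs in $W^{[j]}$. In that case, $jk$-density on $W$ implies $k$-density on $U$.

**Lemma B.1.**

(a) Let $I$ be a finite $G$-set with $\mathbb C[I]\prec_jW$, and let $H$ be $(j+k)$-dense. Then $H$ and $G$ have the same orbits on $I$, and each stabilizer $H_i$ is $k$-dense in $G_i$.

(b) If $H$ is $2k$-dense and $Q\trianglelefteq H$, then $Q$ is $k$-dense in its normal closure in $G$.

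(c) If $T\le G\le\operatorname{Aut}T$ with $T$ simple and $W$ is faithful, then a 4-dense subgroup has no nontrivial abelian normal subgroup.

*Proof.* (a) Equal fixed spaces in $\mathbb C[I]$ give equal orbits. The fixed spaces of $G$ and $H$ in $\mathbb C[Gi]\otimes W^{[k]}$ are then identified with those of $G_i$ and $H_i$ in $W^{[k]}$.

(b) The orthogonal projection onto $(W^{[k]})^Q$ is an $H$-fixed element of $\operatorname{End}W^{[k]}\cong W^{[2k]}$. So this subspace is $G$-invariant, and all conjugates of $Q$ fix it pointwise.

(c) The normal closure of such a subgroup $Q$ contains $T$. By (b), $T$ lies in the double commutant of $Q$ in $\operatorname{End}W$, which is commutative. This is impossible. ∎

**Lemma B.2.** Let $G$ be a subgroup of $U(W)$ or $PU(W)$ with trivial radical, and let $(T_i)_{i\in I}$ be the factors of its socle. Then $\mathbb C[I]$ embeds in $(\operatorname{End}W)^{\otimes2}$.

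*Proof.* Lifts of different factors commute, because their commutators define homomorphisms from a perfect group to the scalars. In the span of the lifts of $T_i$, let $E_i$ be the orthogonal complement of the part fixed under conjugation by $T_i$. It is nonzero since $T_i$ is non-abelian. For $j\ne i$, the group $T_i$ fixes $E_j$ pointwise, so $E_i\perp E_j$. The projections onto the $E_i$ are therefore linearly independent, and $G$ permutes them. ∎

### B.2 Reduction of Finite Actions

A **space** $X$ is either a finite set, with $\operatorname{Aut}X=\operatorname{Sym}X$, or a projective space $\mathbb P(V)$ over a finite field $\mathbb F$, with $\operatorname{Aut}X$ the group induced by $P\Gamma L(V)$. Given $k$, put $k(X)=k$ for sets and $k(X)=k-1$ for projective spaces. A *base* is a tuple with trivial stabilizer. For $M\le PGL(V)$, let $\langle M\rangle$ be the $\mathbb F$-span of its lifts in $\operatorname{End}V$.

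Two observations will be used repeatedly.

- If $\langle M\rangle=\operatorname{End}V$, commutators embed $C_{PGL(V)}(M)$ in $\operatorname{Hom}(M,\mathbb F^\times)$. This also holds over $\mathbb C$.
- If $\xi$ generates $\mathbb F^\times$, a semilinear map fixing the four points $[e_1],[e_2],[e_1+e_2],[e_1+\xi e_2]$ is linear.

The next lemma uses a standard counting argument (cf. Liebeck & Shalev, 2002).

**Lemma B.3.** Suppose $H\le P\Gamma L(V)$ has an abelian normal subgroup $M\le PGL(V)$ with $\langle M\rangle=\operatorname{End}V$. Then $H$ has a base of size at most 68.

*Proof.* It suffices to find a base of size 64 for $H^0=H\cap PGL(V)$. Let $d=\dim V$. If $d<64$, use a projective frame.

Assume $d\ge64$. Lifts $u_x$ of the elements $x\in M$ are eigenvectors for conjugation by $M$. Their characters are distinct because $\langle M\rangle=\operatorname{End}V$. Hence they form a basis, $|M|=d^2$, and $C_{H^0}(M)=M$. Since $M$ has at most $2\log_2d$ generators, $|H^0|\le d^{2+4\log_2d}$.

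For $x\ne1$, the lift $u_x$ is conjugate to a different scalar multiple of itself, so its eigenspaces have dimension at most $d/2$. If $g\in H^0\setminus M$, some commutator $[g,x]$ lies in $M\setminus\{1\}$. An $e$-dimensional eigenspace of $g$ gives an eigenspace of dimension at least $2e-d$ for this commutator. Hence $e\le3d/4$.

Each $g\neq1$ therefore fixes at most a fraction $d\,2^{-d/4}$ of the points. For $d\ge64$ we have $d^{2+4\log_2d}(d\,2^{-d/4})^{64}<1$, so some 64-tuple is a base. ∎

The cases below follow O'Nan–Scott and Aschbacher (1984). The essential feature is (b), which allows an induction of arbitrary depth without decreasing $k$.

**Lemma B.4.** Let $k\ge70$, and suppose $H\le\operatorname{Aut}X$ has no base of size at most 68. Then there is a group $H\le A\le\operatorname{Aut}X$ that acts on a set $I$ and correspondingly permutes spaces $(X_i)_{i\in I}$ by isomorphisms. With $Z=I\sqcup\bigsqcup_iX_i$, the following hold.

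(a) $|I|<|X|$, each $|X_i|<|X|$, and $\sum_i|X_i|\le|X|$.

(b) Every $k$-tuple in $I$, and every $k(X_i)$-tuple in one $X_i$, is fixed by the stabilizer in $A$ of some $k(X)$ points of $X$. For a single point of $Z$, two points of $X$ suffice.

(c) The kernel $K$ of $A$ on $Z$ is solvable, except in cases S4, S5 and P5 below. In those cases $M\le K\cap H$ and $K/M$ is solvable.

| Case | Structure preserved by $H$ | $I$ | $X_i$ |
|---|---|---|---|
| S1 | nontrivial partition | the parts | the parts |
| S2 | affine space with translations $V$ | a point | $\mathbb P(V)$ |
| S3 | product $\Delta^t$, $t\ge2$ | the coordinates | $\Delta$ |
| S4 | socle $M=T^t$, $H$ primitive diagonal | the factors if $t\ge5$, else empty | points |
| S5 | simple socle $M$, $H$ primitive | empty | none |
| P1 | subspace $0<U<V$ | two points | $\mathbb P(U),\mathbb P(V/U)$ |
| P2 | decomposition $V=\bigoplus V_i$ | the summands | $\mathbb P(V_i)$ |
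| P3 | field $\mathbb E\supsetneq\mathbb F$, $\dim_{\mathbb E}V\ge2$ | a point | $\mathbb P_{\mathbb E}(V)$ |
| P4 | $V=\bigotimes V_i$, $\dim V_i\ge2$ | the factors | $\mathbb P(V_i)$ |
| P5 | simple $M\trianglelefteq H$ with $\langle M\rangle=\operatorname{End}V$ | empty | none |

Here $A$ is the full stabilizer of the structure, meaning the normalizer of $M$ in S4, S5 and P5. Decompositions have at least two terms. Case P5 is used only when P1 and P2 fail.

*Proof.* **The cases are exhaustive.** For sets this follows from (A2). An intransitive group preserves the partition into an orbit and its complement.

Let $X=\mathbb P(V)$, and suppose P1 and P2 fail. We have $H\cap PGL(V)\ne1$, since otherwise four points form a base. Choose a minimal normal subgroup $M$ of $H$ inside it. By Clifford's argument, $V$ is a homogeneous semisimple $\langle M\rangle$-module. So $\langle M\rangle$ is a simple algebra, with center a field $\mathbb E$.

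- If $\mathbb E\ne\mathbb F$, we are in P3. Indeed, if $V=\mathbb E$, then $[1],[\xi],[1+\xi]$ would be a base for a generator $\xi$ of $\mathbb E^\times$.
- If $\mathbb E=\mathbb F$ and $\langle M\rangle\ne\operatorname{End}V$, this algebra and its commutant give P4, by the Wedderburn and Skolem–Noether theorems.
- If $\langle M\rangle=\operatorname{End}V$, then $M=T_1\times\dots\times T_t$ is non-abelian by Lemma B.3. The algebras $\langle T_i\rangle$ commute and generate $\operatorname{End}V$, so they are central simple. This gives P4 for $t\ge2$ and P5 for $t=1$.

**Properties (a) and (c).** These follow from the table, (A1) and (A2). In P1–P3 the kernel is built from unipotent maps, scalars on the pieces, and field automorphisms. In S5 the centralizer of $M$ in $\operatorname{Sym}X$ is trivial, and in P5 its centralizer in $PGL(V)$ is trivial.

**Property (b).** First take a tuple in $X_i$. In S1 and P1–P3, lift its entries to $X$. In S2, use $k-1$ vectors and the origin. In S3 and P4, enlarge a constant tuple so that it has two distinct entries, and lift it with all other coordinates constant. The varying coordinate then identifies $i$. In S4 the tuple is determined by $i$.

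Tuples in $I$ need an argument only in S3, S4, P2 and P4. There, one point marks any subset $J\subseteq I$ of size one or two:

- In S3 and P4, fix a reference point (a pure tensor in P4) and change exactly the coordinates in $J$.
- In P2, add nonzero vectors from the summands in $J$.
- In S4, take the diagonal as the reference point. Use the coset of the element with entry $a\ne1$ on $J$ and $1$ elsewhere. The stabilizer of both points preserves $\{J,I\setminus J\}$, and hence $J$, since $t\ge5$.

The two subsets $\{a,b\},\{b,c\}$ determine the three indices $a,b,c$. Using this twice, $k-2$ marks and the reference point determine any $k$ indices. The same constructions use at most two points for a single point of $Z$. ∎

### B.3 Proof of Proposition 3.3

Let $\pi:J\to S$ be an epimorphism from a compact Lie group onto a finite simple group, with kernel $N$. Call a subgroup **full** if it maps onto $S$. Arguments of this kind appear in Feit & Tits (1978) and Babai (2016). We need four facts.

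**(F1)** A normal subgroup of $J$ is full or lies in $N$. A normal subgroup with solvable quotient in a full group is full. No solvable group is full.

**(F2)** If two full subgroups normalize each other, their intersection is full, since it contains their commutator.

**(F3)** Let $J$ permute finitely many objects $X_i$. If its kernel $K$ on the indices is full, and the kernel of each $J_i$ on $X_i$ is full, then the kernel of the whole action is full. To see this, intersect each of these kernels with $K$, and then intersect the resulting normal subgroups of $K$, using (F2) each time.

**(F4)** If a normal product of simple groups is full, then one of its factors is normal in $J$ and centralizes $N$. Indeed, exactly one factor has nontrivial image, and it meets $N$ trivially.

**Lemma B.5.** Put $k=70$, and let a finite group $J$ as above act on a space $X$. If the stabilizer of every $k(X)$ points is full, then the kernel of the action is full.

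*Proof.* Induct on $|X|$. If the kernel is not full, factor it out by (F1), so that $J\le\operatorname{Aut}X$. We derive a contradiction.

First, $N$ has no base $\mathbf x$ of size at most 68. Otherwise $J_{\mathbf x}\cong S$. Every $J_{\mathbf x,y}$ is full and so equals $J_{\mathbf x}$, which would then act trivially on $X$.

Hence Lemma B.4 applies to $J$. By (b), induction and (F3), the kernel of $J$ on $Z$ is full. By (c) and (F1), we are in S4, S5 or P5, and $M$ is full. By (F4), $N$ centralizes a simple factor of $M$ that is normal in $J$.

In S4 and S5 that factor is transitive, so one point is a base for $N$. In P5 we get $N\cap PGL(V)=1$, so four points are a base for $N$. Both conclusions were excluded above. ∎

**Lemma B.6.** Let $J$ act by $*$-automorphisms on a finite-dimensional $C^*$-algebra $\mathcal A$. If $N$ and $J$ have the same fixed vectors in $\mathcal A^{\otimes140}$, then the kernel of the action is full.

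*Proof.* Suppose $I$ is a finite $J$-set and $\mathbb C[I]$ embeds in $\mathcal A^{\otimes2}$. Then $N$ and $J$ have the same orbits on $I^{70}$, so all 70-point stabilizers are full. Applying Lemma B.5 to the image of $J$ in $\operatorname{Sym}I\times S$ shows that
$$\text{the kernel of } J \text{ on } I \text{ is full.}\tag{1}$$

Induct on $\dim\mathcal A$. Suppose $\mathcal A$ has several simple summands $\mathcal A_i$. Statement (1) applies to their index set, by considering the center. The hypothesis passes to $J_i$ acting on $\mathcal A_i$: sum an $N_i$-fixed tensor over $N/N_i$, and take the $i$-th component of the resulting $J$-fixed tensor. Induction and (F3) finish this case.

Now let $\mathcal A=\operatorname{End}U$, and suppose the kernel is not full. We may assume $J\le PU(U)$.

We claim that every nontrivial normal subgroup $M$ has $\langle M\rangle=\mathcal A$. Otherwise $\langle M\rangle$ and its commutant are proper invariant $*$-subalgebras. By induction and (F2), the group acting trivially on both is full. Its lifts lie in the center of $\langle M\rangle$, contradicting (F1). It follows that $C_J(M)$ is abelian for every such $M$.

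Suppose some such $M$ is abelian. As in Lemma B.3, its unitary lifts $u_x$ are linearly independent. The tensors $u_x\otimes u_x^*$ span a copy of the conjugation representation $\mathbb C[M]$. By (1), the abelian group $C_J(M)$ is full, a contradiction.

So $J$ has trivial radical. By Lemma B.2 and (1), its kernel on the socle factors is full. By (A1) and (F1), the socle is full. By (F4), $C_J(N)$ is non-abelian, which forces $N=1$. The hypothesis then says that $J$ acts trivially on $\mathcal A$, a contradiction. ∎

*Proof of Proposition 3.3.* Put $v=280$. We prove the statement for any faithful unitary representation $W$ on which $N$ is $v$-dense.

The complexified Lie algebra of $G/N$ is a subquotient of $\operatorname{End}W$ fixed by $N$. It is therefore fixed by $G$, so $(G/N)^\circ$ is abelian. If $G/N$ is not solvable, there are groups $N\le N'\trianglelefteq J\le G$ with $J/N'$ finite simple. Lemma B.6 with $\mathcal A=\operatorname{End}W$ says that the scalars in $J$ are full. This contradicts (F1). ∎

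**Corollary B.7.** If $W$ is faithful and $G/N$ has trivial radical, then $G/N$ acts faithfully on $(W^{[v]})^N$.

*Proof.* If $\tilde N$ is the kernel of this action, then $N$ is $v$-dense in $\tilde N$. So $\tilde N/N$ is a solvable normal subgroup of $G/N$. ∎

### B.4 Simple Groups

**Lemma B.8.** There is an absolute constant $c\ge2$ such that every simple group $T$ has the following properties.

(a) There is a nontrivial irreducible representation $U_T$ with $U_T\prec_cW$ for every nontrivial representation $W$.

(b) No proper subgroup of $T$ is $c$-dense on a nontrivial representation.

*Proof.* **Finite $T$.** By the Burnside–Brauer theorem, $\mathbb C[T]\prec_{|T|}W$. We may therefore discard finitely many groups.

Every remaining $T$ has a maximal subgroup $P$ with a nontrivial abelian normal subgroup and at most $\rho$ double cosets, where $\rho$ is absolute:

- For $A_n$, take the stabilizer of a 3-subset, which has four double cosets.
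- For classical groups of large rank, take the stabilizer of a singular point (any point in the linear case), which has at most three.
- For groups of Lie type of bounded rank, take any maximal parabolic subgroup and use the Bruhat decomposition.

By Lemma B.1(c), some $a\in W^{[4]}$ is fixed by $P$ and not by $T$. Its stabilizer is $P$. On the orbit of $a$, the inner product with $a$ takes at most $\rho$ values, and it takes the value $\|a\|^2$ only at $a$. A polynomial of degree below $\rho$ in this inner product is therefore the indicator of $a$. Hence $\mathbb C[T/P]\prec_{4\rho}W$, which gives (a).

A $24\rho$-dense subgroup $Q$ has the same 6-closure as $T$ on $T/P$. In particular it is primitive. By (A3) its socle is $T$, which gives (b).

**Lie groups $T$.** Take $U_T$ to be the complexified adjoint representation, so that $U_T\prec_2W$. The Lie algebra of a 4-dense subgroup $Q$ is an ideal, so a proper such $Q$ is finite.

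If $T$ is classical with natural dimension $d\ge9$, then $\operatorname{End}\mathbb C^d\prec_2U_T$. Thus $(\operatorname{End}\mathbb C^d)^{\otimes4}\prec_{16}W$. On this space $T$ has the same invariants as the group $\mathcal G$ of (A4). Applying (A4) to a finite preimage of $Q$ shows that $Q$ is not 16-dense.

Finitely many $T$ remain. For each of them, Jordan's theorem and Lemma B.1(c) bound $|Q|$. Some $U_T^{[j]}$ has an irreducible constituent whose dimension exceeds that bound. This constituent is reducible under $Q$, so $Q$ is not $4j$-dense on $W$. ∎

### B.5 Proof of Theorem 3.1

The second step below is modeled on the bound for multiple transitivity in Wielandt (1960).

**Proposition B.9.** Let $G$ have trivial radical, and let $W$ be faithful. If $H$ is $k_*$-dense, where $k_*=4+4c(v+1)$, then $H$ contains the socle of $G$.

*Proof.* Write the socle as $T\times B'$ with $T$ simple. We show that $T\le H$. By Lemmas B.2 and B.1(a), we may replace $G$ and $H$ by their normalizers of $T$, and $H$ remains $4c(v+1)$-dense.

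Let $\gamma:G\to\operatorname{Aut}T$ be conjugation. Let $W_1$ and $W'$ be the spans of $T$ and $B'$ in $\operatorname{End}W$. Both are $\prec_2W$. Their kernels are $\ker\gamma$ and $C_G(B')$ respectively, and these meet trivially.

**Step 1: $\gamma(H)\ge T$.** The group $\gamma(H)$ is $2c$-dense in $\gamma(G)$ on $W_1$. It is therefore nontrivial, and it is not solvable by Lemma B.1(c). By (A1), $\gamma(H)\cap T\ne1$. This intersection is $c$-dense in $T$ by Lemma B.1(b), so it equals $T$ by Lemma B.8(b).

**Step 2: $H_0:=C_H(B')\ne1$.** Suppose otherwise, so that $H$ acts faithfully on $W'$. Let $Q=H\cap\gamma^{-1}(T)$. This is a normal subgroup of $H$ mapping onto $T$. Regard $U_T$ as a representation of $Q$.

Corollary B.7 applied to $Q$, together with Lemma B.8(a), gives $U_T\prec_{cv}W'$. Also $U_T\prec_cW_1$. So there is a $Q$-equivariant linear map
$$f:(W')^{[cv]}\to W_1^{[c]}$$
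whose image is a copy of $U_T$.

The space of all linear maps between these two representations is $\prec_{2c(v+1)}W$. By Lemma B.1(b), $f$ is equivariant for the normal closure of $Q$, which contains $[Q,T]=T$. But the subgroup $T\le G$ acts trivially on the domain of $f$ and nontrivially on its image. This is a contradiction.

**Step 3.** The map $\gamma$ is injective on $C_G(B')$, which contains both $H_0$ and $T$. By Steps 1 and 2, $\gamma(H_0)$ is nontrivial and normalized by $T$, so it contains $T$. Hence $T\le H_0\le H$. ∎

*Proof of Theorem 3.1.* Put $k_0=vk_*$. By Corollary B.7, each $G/R_i$ acts faithfully on a subrepresentation of $W^{[v]}$. The image of $H$ is $k_*$-dense there, so it contains $B_i/R_i$ by Proposition B.9. Intersecting the series with $H$ proves assertion 1.

For assertion 2, induct on the number of layers. If there are none, take $R=G$. Otherwise induction gives $G=G^*H$, where $G^*\ge B_1$ and $G^*/B_1$ is solvable.

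In each finite factor of $B_1/R_1$, choose a Sylow 2-subgroup. In each Lie factor, choose a maximal torus and take the preimage in its normalizer of a Sylow 2-subgroup of the Weyl group. Let $P/R_1$ be the product of these groups.

All such products are conjugate in the layer, and $N_{B_1}(P)/P$ is finite of odd order. So $R=N_{G^*}(P)$ is solvable, and the Frattini argument gives $G^*=RB_1$. Since $R_1\le R$ and $B_1\le R_1H$, we obtain $G=RH$. ∎

*Remark B.10.* For a finite group, let $\nu$ be the product of the orders of its non-abelian composition factors. Take any normal series of $G$ whose factors are solvable or products of simple groups. Intersecting it with $H$ shows that $\nu(H)\le\nu(G)$, with equality exactly when $H$ covers all factors of the second kind. This property is therefore independent of the series. When it holds, we call $H$ **saturated** in $G$.

### B.6 Proofs of Corollary 3.2 and Proposition 3.4

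*Proof of Corollary 3.2.* If $H$ is solvable, then $G$ has no layers. In general, covering the first layer gives $\mathfrak g=\mathfrak h+\mathfrak z(\mathfrak g)$, so $[\mathfrak g,\mathfrak g]\subseteq\mathfrak h$. ∎

*Proof of Proposition 3.4.* A saturated subgroup covers every non-abelian chief factor. So the group induced on $G/H$ has no non-abelian minimal normal subgroup, and it is affine.

Conversely, let $V\rtimes J$ be an affine primitive group. Let $G=V^{k+1}\rtimes J$ act on the disjoint union of $k+1$ copies of $V$. Let $H$ consist of the elements whose translation components sum to zero. Any $k$-tuple misses one copy, and the translation on that copy can be adjusted freely. So $H$ is $k$-dense, while $G$ induces $V\rtimes J$ on $G/H$.

Finally, the binary icosahedral group has no nonconstant polynomial invariant on $\mathbb C^2$ of degree below 12. It is therefore 11-dense in $SU(2)\le O(4)$. ∎

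## C Proofs of the Computation of the Infimum (§4)

We write $H^Z$ for the group induced by $H$ on a finite set $Z$.

### C.1 Saturated and Tight Overgroups

**Lemma C.1.** Let $H$ be saturated in a permutation group $L$. Let $A\ge H$ be given by generators, or as the stabilizer of a coloring of an explicit $L$-set. Then $L\cap A$ is computable in polynomial time.

*Proof.* By (A5), the construction in §B.5 produces a solvable $R$ with $L=RH$. Then $L\cap A=(R\cap A)H$, and (A5) computes $R\cap A$. ∎

Call $L\ge H$ **tight** if, for every simple factor $T$ of every non-abelian chief factor of $L$, the group $N_H(T)$ induces all inner automorphisms of $T$. By the Jordan–Hölder theorem, one normal series suffices to check this.

Suppose $L$ is tight and $H\le L'\le L$. The image of $L'\cap B_i$ in a layer of $L$ projects to a normal subgroup of each simple factor. By Scott's lemma it is a product of strips. The group $N_H(T)$ acts on the strip through $T$ as it acts on $T$. Thus $L'$ is also tight.

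**Lemma C.2.** Put $j_0=4v(k_0+1)$. Given $H\le L\le\operatorname{Sym}Z$ with $L$ tight, the group $G=L\cap H^{(j_0)}$ is computable in polynomial time.

*Proof.* If $H$ is saturated in $L$, apply Lemma C.1 to the coloring of $Z^{j_0}$ by $H$-orbits. Otherwise we find a proper subgroup of $L$ containing $G$ and restart with it. There are at most $\log_2|Z|!$ restarts.

Let $B=B_i/R_i=\prod_{a\in I}T_a$ be the highest layer of $L$ not covered by $H$. Then $HB_i$ is saturated in $L$. So Lemma C.1 computes the stabilizer in $L$ of any $HB_i$-invariant coloring.

By Corollary B.7 and Lemma B.2, $\mathbb C[I]\prec_{4v}\mathbb C[Z]$. Hence $G$ preserves the $H$-orbits on $I^{k_0+1}$. Compute their stabilizer in $L$, and restart if it is proper. We may now assume that $H^I$ is $(k_0+1)$-dense in $L^I$.

Let $D$ be the image of $G\cap B_i$ in $B$. It is a product of strips. By Theorem 3.1, $H$ is saturated in $G$, so $D$ is also the image of $H\cap B_i$. Thus $D$ is computable and $D\ne B$. We now construct a $G$-invariant set $\Phi$ of isomorphisms between simple groups.

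**Case 1: some strip involves at least two factors.** Let $\Phi$ consist of the isomorphisms $T_a\to T_b$, $a\neq b$, defined by the strips of $D$.

**Case 2: otherwise.** Then $D$ projects trivially to some factor $T_1$. Let $L_1,G_1,H_1$ be the normalizers of $T_1$, and let $\gamma:G_1\to\operatorname{Aut}T_1$ be conjugation. Its image contains $T_1$ by tightness.

By (A1), the kernel of $G$ on $I$ is solvable modulo $G\cap B_i$, and $\gamma$ is trivial on $G\cap B_i$. The image of this kernel is thus solvable and normal in an almost simple group, hence trivial. So $\gamma$ factors through $G_1^I$.

By Lemma B.1(a) and Theorem 3.1, $H_1^I$ covers every layer $B'_l/R'_l$ of $L_1^I$, and so does $G_1^I$. Take the least $l$ with $\gamma(G_1^I\cap B'_l)\ne1$. Then $\gamma$ is trivial on $G_1^I\cap R'_l$, again because the image is solvable and normal. It therefore induces a $G_1$-equivariant epimorphism $B'_l/R'_l\to T_1$.

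This epimorphism is an isomorphism $\phi$ on exactly one simple factor. The map $\phi$ is fixed by $G_1$, and it can be computed from $H_1$ because $H_1^I$ covers the layers. Let $\Phi$ be the set of $H$-translates of $\phi$. It has one member with target $T_a$ for each $a$ in the $H$-orbit of $1$. It is $G$-invariant since $G=HG_1$.

**The stabilizer of $\Phi$.** In either case, $L$ acts on isomorphisms of the relevant kind modulo inner automorphisms, and $B_i$ fixes each such class. By (A1) there are polynomially many classes. They can be compared in polynomial time. Indeed, in a faithful transitive representation of a simple group, a permutation inducing a given automorphism is determined by the image of one point.

Compute the stabilizer of the set of classes of $\Phi$, and restart if it is proper. Otherwise, for each generator $x$ of $L$, the set $x\Phi$ differs from $\Phi$ only by inner automorphisms. Choose $b\in B_i$ with $bx\Phi=\Phi$. In Case 1, do this by adjusting all factors but one in each strip. In Case 2, adjust each target.

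These elements $bx$, together with the stabilizer of $\Phi$ in $B_i$, generate the stabilizer $L_\Phi$. The stabilizer in $B_i$ is the preimage of the product of the factors not involved in $\Phi$ and, in Case 1, the strips. It is proper in $B_i$. Hence $G\le L_\Phi<L$, and we restart with $L_\Phi$. ∎

### C.2 Making the Reduction Effective

Fix $k\ge k_1:=2j_0+1$. For $H\le\operatorname{Aut}X$, let $\operatorname{cl}_X(H)$ be the subgroup of $\operatorname{Aut}X$ preserving every $H$-orbit on $X^{k(X)}$. By Theorem 3.1, $H$ is saturated in this group. For the preservation of geometric structures by closures, compare Xu et al. (2011).

**Lemma C.3.** The data of Lemma B.4 can be computed in time polynomial in $|X|$, and $G=\operatorname{cl}_X(H)$ is contained in $A$.

*Proof.* **Containment.** In S1–S3 and P1–P4, the group $A$ is the stabilizer in $\operatorname{Aut}X$ of an $H$-invariant relation of arity at most four, so it contains $G$. The relations are:

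- lying in the same part, summand or $\mathbb E$-line (S1, P2, P3);
- $x+y=z+w$ (S2);
- membership in $\mathbb P(U)$ (P1);
- differing in exactly one coordinate (S3, and P4 on pure tensors).

In P3, the field $\mathbb E$ is recovered as the ring of additive maps preserving every $\mathbb E$-line. In P4, a map preserving the relation permutes the coordinate axes through a pure tensor. Its restrictions to these axes are semilinear, and it is their tensor product up to a scalar. In S4 and S5, containment follows from (A3).

In P5, let $M'$ be a minimal normal subgroup of $G$ inside $PGL(V)$. If $M'$ is non-abelian, saturation gives $M'\le H$. Since $H/M$ is solvable, $M'=M$, as required.

Suppose instead that $M'$ is abelian. Cases P1 and P2 fail for $G$ too, so $\langle M'\rangle$ is a simple algebra. The perfect group $M$ acts trivially on its center, which is therefore $\mathbb F$. Hence $V=U\otimes U'$ with $\langle M'\rangle=\operatorname{End}U$ and $\dim U\ge2$.

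The groups induced by $G$ and $H$ on $\mathbb P(U)$ have the same orbits on 68-tuples, so by Lemma B.3 they are equal. The image of $M$ is thus normal in the image of $G$. It is simple or trivial, so it centralizes $M'$. The centralizer of $M'$ in $PGL(U)$ is abelian, so $M$ acts trivially on $\mathbb P(U)$. This contradicts $\langle M\rangle=\operatorname{End}V$.

**Computation.** The structures for sets are read off from orbits, blocks, the socle and a point stabilizer. Case P1 is detected by taking spans of orbits.

To detect P2 for irreducible $H$, try every pair consisting of a point orbit and a hyperplane orbit. Join two points of the first orbit when some hyperplane of the second misses both. Each of these hyperplanes contains all but one of the connected components, and the hyperplanes have zero intersection. So the spans of the components form an invariant direct decomposition of $V$.

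If a nontrivial invariant decomposition exists, some pair gives a disconnected graph. To see this, take a point in one summand and a hyperplane that misses it and contains the other summands.

Cases P3–P5 are found as in Lemma B.4, using (A5). Generators of $A$ are explicit in S1–S3 and P1–P4. In S4 we have $|T|\le|X|$, and $\operatorname{Aut}T$ is found by trying all images of two generators. In S5, use (A5).

In P5, use (A5) to list, modulo inner automorphisms, the automorphisms of $M$ induced by $\operatorname{Sym}X$. Generate $M$ by commutators, which have canonical lifts to $GL(V)$. For each listed automorphism and each field automorphism, finding a semilinear map that induces it is then a linear system. The invertible solutions, together with $M$, generate $A$. ∎

### C.3 Proof of Theorem 4.1

We compute $G=\operatorname{cl}_X(H)$ recursively. If $H$ has a base $\mathbf x$ of size at most 68, then $G=H$. Indeed, $G=HG_{\mathbf x}$, and an element of $G_{\mathbf x}$ agrees with an element of $H_{\mathbf x}=1$ on each further point.

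Otherwise apply Lemma C.3, and recursively compute
$$C=\operatorname{cl}_I(H^I),\qquad C_i=\operatorname{cl}_{X_i}(H_i^{X_i}).$$

Let $L\le\operatorname{Sym}Z$ consist of the permutations that induce some $\sigma\in C$ on $I$ and map each $X_i$ to $X_{\sigma(i)}$ by an element of $hC_i$, where $h\in H$ and $h(i)=\sigma(i)$. This is a group with normal subgroup $\prod_iC_i$ and quotient $C$, and its generators are explicit.

By Lemma B.4(b), $G$ and $H$ have the same orbits on the tuples listed there. Hence $G^Z\le L$. Since $H^I$ is saturated in $C$ and $H_i^{X_i}$ is saturated in $C_i$, the group $L$ is tight over $H^Z$.

Use Lemma C.2 to compute $G'=L\cap(H^Z)^{(j_0)}$. Each point of $Z$ is determined by two points of $X$, and $k(X)\ge2j_0$. So $G^Z\le G'$. By Theorem 3.1, $H^Z$ is saturated in $G'$, and Lemma C.1 computes $G'\cap A^Z$.

Let $A'$ be the preimage of this intersection in $A$, so that $G\le A'$. By Lemma B.4(c) and Remark B.10, $H$ is saturated in $A'$. Lemma C.1, applied to the coloring of $X^{k(X)}$ by $H$-orbits, now returns $G$.

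Each call takes time $n^{O(k)}$ apart from its recursive calls. By Lemma B.4(a), the recursion has depth at most $n$, and the sum of $|X|-1$ over the nonempty spaces at one level does not increase from level to level. There are thus at most $n^2$ nontrivial calls.

For $X=\{1,\dots,n\}$ we obtain $H^{(k)}$. Since $H\le\Gamma$, a final application of Lemma C.1 gives $\Gamma\cap H^{(k)}$. ∎
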